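# How Many Channel Echoes Does Over-the-Air Federated Learning Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared pilots and channel echoes allow a base station with $M$ antennas to aggregate the models of $K$ clients without estimating their individual channels. We determine how many echo rounds are needed to match a system with full channel state information (CSI), assuming neither channel hardening nor favorable propagation. With pilots of polylogarithmic length, coming within a factor $C\ge 1+\varepsilon$ of the full-CSI aggregation error on every channel takes
$$\Theta\left(\frac{\log K\,\log M}{\log^2(C\log K)}\right)$$
rounds, as long as $C\log K$ is at most a small power of $\min(K,M)$. When $M$ and $K$ are polynomially related, $T$ rounds therefore lose a factor $K^{\Theta(1/\sqrt T)}$ until $T$ reaches order $(\log K/\log\log K)^2$. At that order the loss can be made any constant above one. The upper bound is a decentralized design with noiseless pilots, and it serves both uplink aggregation and downlink broadcast. The lower bound covers all adaptive randomized protocols, even if the terminals pool their observations for free.

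## I. Introduction

Over-the-air computation (AirComp) makes the cost of uploading models in federated learning (FL) nearly independent of the number of clients. The cost of channel training does not share this property. Optimized multi-antenna AirComp [2] starts from the entire channel matrix, and measuring it takes at least $\min(K,M)$ pilot symbols.

Wei, Shen, Yang and Poor [1] proposed to skip this measurement. In their *random orthogonalization*, all clients send the same pilot, and the base station (BS) uses the resulting sum of channels as its beam. Their enhanced design adds one *channel echo*: the BS transmits along that beam, and each client inverts the scalar it hears. The echo removes interference without channel hardening or favorable propagation. It does not control the power spent on inversion, however, since a client can be almost orthogonal to the beam.

This leaves a basic question. Can a few shared pilots and echoes replace individual CSI on a general channel at no cost in accuracy, and if so, how many are needed?

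We answer it up to a constant factor in the number of rounds.

- **Achievability.** An *iterated echo* design comes within any fixed factor $1+\varepsilon$ of the best interference-free linear scheme with full CSI. It uses $O(\log K\log M/(\log\log K)^2)$ rounds for $M\ge\log K$, and polylogarithmically many pilot symbols in total.
- **Converse.** No protocol with pilots of polylogarithmic length improves on this order. In particular, any bounded number of echoes loses a polynomial factor on some channel.

The two logarithms multiply because the clients can be nested. Identifying the clients that remain unserved may require finding a hidden beam direction, and the next direction becomes visible only after those clients have been identified. Most of the work in the converse is to show that these searches cannot be overlapped.

Section II discusses earlier work, and Section III sets up the model. Section IV describes the design. Section V states the main theorems, and Section VI concludes. Proofs are in the appendices.

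## II. Related Works

**AirComp with little CSI.** Sum-channel receivers are studied in [1], [3], [4], with analyses that rely on fading statistics. The over-the-air feedback of [5] has a cost independent of $K$, but each device must first know its own channel. Bi-directional training [6] adapts beams through repeated two-way pilots. To our knowledge, neither a guarantee relative to the full-CSI optimum on every channel with polylogarithmic overhead, nor a matching converse, was previously available.

**Multicast design.** Maximizing the weakest gain with one beam is NP-hard [7]. Its semidefinite relaxation determines the multicast capacity [8]. Orthogonal designs [9] make covariances of higher rank usable, as in beamformed Alamouti coding [10] and space-time line codes [11]. Proposition 1 applies this known technique to fix our benchmark.

**Positive programs.** The relaxation is a covering semidefinite program (SDP). At constant accuracy, the solver of [12] uses $O(\log K\log(KM))$ iterations, each of which applies a matrix exponential. Our design has fewer iterations, and each needs only a constant number of sequential channel products. It borrows exponential weights from [13] and Gaussian sketching from [14]. A quadratic tradeoff between rounds and the approximation exponent appears as an upper bound for distributed linear programs in [15]. The deterministic matrix-vector complexity of packing and covering linear programs is determined up to a logarithmic factor in [16]. Our question concerns the logarithmic factors themselves, for randomized protocols.

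**Matrix products and query bounds.** Products of linear factors imitate multiplicative weights when the matrices share an eigenvector [17], but can fail otherwise [18]. Our use of complex step sizes is suggested by the multivariate Golden–Thompson inequality [19]. Lemma 3 is a polynomial form of that idea and serves here only as a tool. The closest lower bound is the logarithmic query bound for finding a planted eigenvector [20]. We follow that work in using spiked Gaussian matrices and tracking the growth of overlaps. The nested construction and the resulting product of two logarithms are, to our knowledge, new.

## III. System Model

### A. FL Model

In each learning round, the BS broadcasts a real model vector and then needs the sum $\sum_{k=1}^K x_k$ of the local updates. Every selected client must be served, since consistently omitting some clients biases learning on heterogeneous data. As in [1], one real coordinate is carried per complex channel use.

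### B. Communication Model

The channel $H=[h_1,\dots,h_K]\in\mathbb C^{M\times K}$ is reciprocal and fixed during training and the subsequent transmission. Data slots have $\mathcal{CN}(0,\sigma^2)$ noise per antenna and transmit power $P$. We write $\mathsf{SNR}=P/\sigma^2$. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm.

For a covariance $Q\succeq0$ with $\operatorname{tr}Q=1$, define
$$G(Q)=\min_k h_k^HQh_k,\qquad G^*=\max_QG(Q)=G(Q^*).$$
The **loss** of $Q$ is $G^*/G(Q)$.

A *linear uplink scheme* sends $p$ coordinates in $p$ slots using real-linear encoders and a real-linear receiver. Its power is measured with independent, zero-mean, unit-variance coordinates. The scheme is *exact* if it returns $\sum_kx_k$ in the absence of noise.

**Proposition 1.**

1. Let $Q=VV^H$ with $V\in\mathbb C^{M\times L}$ and $G(Q)>0$. Suppose the BS knows $V$ and client $k$ knows $V^Hh_k$. Then an exact linear uplink scheme with $p=2^L$ has mean squared error (MSE) $1/(2\,\mathsf{SNR}\,G(Q))$ per coordinate. A linear broadcast gives every client an unbiased estimate with at most the same MSE.
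2. The receiver of any exact linear uplink scheme determines a covariance $Q$ such that the MSE per coordinate is at least $1/(2\,\mathsf{SNR}\,G(Q))$.

The proof is in Appendix B. Thus the loss is precisely the factor by which the aggregation error exceeds its full-CSI optimum. It is also the SNR gap to the multicast capacity $\log(1+\mathsf{SNR}\,G^*)$.

### C. Training Model

A **$(T,B)$-protocol** consists of $T$ echo rounds, each with two parts.

1. The BS sends up to $B$ vectors $w$. For each of them, client $k$ observes $h_k^Hw$.
2. The clients transmit together in up to $B$ slots. For each vector $x\in\mathbb C^K$ of transmitted symbols, the BS observes $Hx$.

A terminal may randomize and may use everything it observed in earlier parts. At the end, the BS outputs $Q$. Pilots are noiseless, as in the analysis of [1]. Both designs in [1] fit this model with $B=1$ and $T\le2$.

Fix a constant $a\ge1$. We assume $M\le K^a$ and consider the class
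$$\mathcal H=\{H:\ 1\le\|h_k\|^2\le K^a\text{ for all }k\}.$$
This limits the spread of path losses and leaves the channel directions arbitrary. Let $T^*(K,M,C,B)$ be the least $T$ for which some $(T,B)$-protocol achieves loss at most $C$ with probability at least $1/2$ on every $H\in\mathcal H$.

## IV. Iterated Echo Design

### A. Basic Operations

The BS first sends a standard Gaussian vector $w_0$. Almost surely, every $g_k=h_k^Hw_0$ is nonzero. Three operations are then available.

- **Sum.** Client $k$ sends $z_k/\bar g_k$. Multiplying the received vector by $w_0^H$ gives $\sum_kz_k$. This is the inversion mechanism of [1].
- **Broadcast.** The BS sends $zw_0$, from which every client recovers $z$.
- **Weighted echo.** The BS sends $w$, and client $k$ returns $y_kh_k^Hw$. The BS obtains $\big(\sum_ky_kh_kh_k^H\big)w$.

A *run* has a target gain $\gamma$ and an accuracy $\delta\le1/100$. The BS accumulates a matrix $X\succeq0$, starting from zero. Put
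$$y_k=e^{-h_k^HXh_k},\qquad \Phi=\sum_ky_k,\qquad R=\sum_ky_kh_kh_k^H.$$
Client $k$ stores $y_k$. Since $X$ only increases, $\Phi$ decreases, and $R$ decreases in the semidefinite order.

Let $L=\lceil9\delta^{-2}\log K\rceil$. The routine $\mathrm{Serve}(\Pi)$ takes a matrix $\Pi$ with $M$ rows. The BS needs only a sketch $S=\Pi Z$, where $Z$ is a standard Gaussian matrix with $L$ columns that no earlier call has used. If $S=0$, the call does nothing. Otherwise it has three steps.

**(S1) Probe.** The BS sends the columns of $S/\|S\|_F$. Client $k$ computes $v_k=h_k^H\hat Qh_k$, where $\hat Q=SS^H/\|S\|_F^2$.

**(S2) Power search.** Let $s_0=1/(\gamma K)$. Consider the grid $0,s_0,(1+\delta)s_0,(1+\delta)^2s_0,\dots$, ending at its first value above $2\log K/(\delta\gamma)$. Using $O(\log K)$ simultaneous sums, the BS finds the smallest grid point $s$ with
$$\sum_ky_kv_ke^{-sv_k}\le\gamma\sum_ky_ke^{-sv_k}.\tag{1}$$
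If there is none, it takes the largest grid point.

**(S3) Update.** The BS broadcasts $s$ and sets $X\leftarrow X+s\hat Q$. Client $k$ sets $y_k\leftarrow y_ke^{-sv_k}$. If now $\Phi\le K^{-1/\delta}$, the run *succeeds* and stops with output $X/\operatorname{tr}X$.

### B. Main Loop

The loop has parameters $W\ge16$ and $n_0\ge1$, chosen in Appendix C. Set
$$q=1+\left\lfloor\frac{4\log M}{\log W}\right\rfloor,\qquad \zeta_l=\sqrt{1+\delta}\;e^{2\pi\mathrm il/(n_0+1)}\quad(0\le l\le n_0).$$
Let $p_0$ be the least integer with $K^{a+1}W^{-p_0/4}<K^{-1-1/\delta}$. Initialize $\lambda=K^{a+1}$ and the matrix polynomial $F(\zeta)=I_M$. Each pass executes (E1) and then exactly one of (E2) and (E3).

**(E1) Service.** Call $\mathrm{Serve}([F(\zeta_0),\dots,F(\zeta_{n_0})])$.

**(E2) Fine step, if $\lambda\le W\gamma\Phi$.** Put $E=R/(W\gamma\Phi)$ and update
$$F(\zeta)\leftarrow\big(I+(\zeta-1)E\big)F(\zeta).$$

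**(E3) Coarse epoch, otherwise.** Start from $\Pi=I_M$ and repeat $q$ times: call $\mathrm{Serve}(\Pi)$, then set $\Pi\leftarrow R\Pi$. Finally, set $\lambda\leftarrow\lambda W^{-1/4}$.

A run is abandoned if it completes $n_0$ fine steps or $p_0$ coarse epochs.

The matrices $F(\zeta_l)$ and $\Pi$ are never formed. At the start of a run, the BS draws an independent family $(Z_0,\dots,Z_{n_0})$ of $M\times L$ Gaussian matrices for each of the at most $n_0+p_0$ passes. It maintains all products $F(\zeta_l)Z_l$ by weighted echoes. Each pass uses the sketch $\sum_lF(\zeta_l)Z_l$ from its own family. Similarly, each epoch draws $q$ Gaussian matrices, maintains their products with $\Pi$, and uses one per call.

Runs for all targets $\gamma=K^{-a-2}(1+\delta)^i\le K^a$, $i\ge0$, proceed in parallel. The BS takes the output $Q_0$ of the largest successful target, or $Q_0=I/M$ if there is none. It draws one more Gaussian matrix $Z$, broadcasts the columns of $V=Q_0^{1/2}Z/\|Q_0^{1/2}Z\|_F$, and outputs $Q=VV^H$.

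**Remark 1.** The scalar $\lambda$ is an upper bound on $\|R\|$. Each coarse epoch lowers it by a large factor. Fine steps cover the situation in which no such reduction is guaranteed. The polynomial $F$ is never restarted, so the cost of the fine steps is paid only once per run.

## V. Performance Analyses

### A. Achievability

**Theorem 1 (Iterated echoes approach full CSI).** Fix $a\ge1$ and $\varepsilon>0$, and let $K$ be sufficiently large. For $M\le K^a$ and $C\ge1+\varepsilon$, put $\ell=\log(C\log K)$. The iterated echo design is a $(T,B)$-protocol with
$$T=O\left(\Big(1+\frac{\log K}{\ell}\Big)\Big(1+\frac{\log M}{\ell}\Big)\right),\qquad B=O(\log^5K).$$
On every $H\in\mathcal H$, its loss is at most $C$ with probability at least $1-1/K$. Its output is $VV^H$, where $V$ has $O(\log K)$ columns and client $k$ knows $V^Hh_k$. The constants depend only on $a$ and $\varepsilon$.

*Proof.* See Appendix C. ∎

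### B. Converse

**Theorem 2 (Lower bound for all protocols).** There is an absolute constant $c>0$ with the following property. Let $B,C\ge1$, $N=\min(K,M)$ and $\Lambda=BC\log K$. Suppose that $N\ge\Lambda^{500}$ and
$$T\le c\,\frac{\log K\,\log N}{\log^2\Lambda}.$$
Then for every $(T,B)$-protocol there is a channel with $1\le\|h_k\|^2\le2$ for all $k$ on which the loss exceeds $C$ with probability $1-o(1)$, uniformly as $K\to\infty$. This remains true if all terminals share their observations for free.

*Proof.* See Appendix D. ∎

**Corollary 3 (Optimal number of echoes).** Fix $a\ge1$, $\varepsilon>0$ and $b_0\ge6$, and let $B=\lceil\log^{b_0}K\rceil$. If $M\le K^a$, $C\ge1+\varepsilon$ and $(C\log K)^{500(b_0+2)}\le\min(K,M)$, then
$$T^*(K,M,C,B)=\Theta\left(\frac{\log K\,\log M}{\log^2(C\log K)}\right).$$
In particular, when $M=K^{\Theta(1)}$:

1. Every fixed loss $C>1$ takes $\Theta((\log K/\log\log K)^2)$ rounds.
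2. For a small constant $c'>0$ and $1\le T\le c'(\log K/\log\log K)^2$, the best worst-case loss is $K^{\Theta(1/\sqrt T)}$.

*Proof.* We have $\log\Lambda=\Theta(\log(C\log K))$ and $\log N=\Theta(\log M)$, so the two theorems match. For the last claim, apply them with $\log C$ equal to a sufficiently large, respectively small, multiple of $\log K/\sqrt T$. When $T$ is below the constant in Theorem 1, use $Q=I/M$, whose loss is at most $M$. ∎

**Remark 2 (Consequence for learning).** Suppose the updates have dimension $d$ and norm at most $D$. Scaling them by $\sqrt d/D$ in Proposition 1 meets the power constraint. After successful training, the BS obtains their exact average plus Gaussian noise of total variance at most $CD^2/(2K^2\,\mathsf{SNR}\,G^*)$. There is no counterpart to the interference term of order $1/M$ in the convergence bound of [1].

**Remark 3 (Scope).** The results are asymptotic and concern the worst channel. Their constants are large, and particular fading laws may need fewer rounds. The block length $2^L$ in Proposition 1 is polynomial in $K$, so that construction is intended for high-dimensional models. The converse also holds with noisy pilots, because a protocol can simulate noise. Achievability is proved only for noiseless pilots.

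## VI. Conclusions

Channel echoes can replace individual CSI on general multi-antenna channels, with an arbitrarily small loss and polylogarithmic pilot overhead. A bounded number of echoes cannot. We have determined the order of the number of rounds required as a function of the number of clients, the number of antennas and the permitted loss. Equivalently, this is the number of adaptive rounds of matrix-vector products needed to approximate the associated covering SDP with batches of polylogarithmic size. The optimal total number of pilot symbols and the required pilot energy remain open.

## Appendix A: Preliminaries

A standard Gaussian vector or matrix has independent $\mathcal{CN}(0,1)$ entries. We use four standard facts.

**(P1) Sketching.** Fix $\Pi\ne0$ and let $S=\Pi Z$. If $\Pi^Hh_k\neq0$, then $\|S^Hh_k\|^2/\|\Pi^Hh_k\|^2$ has the $\mathrm{Gamma}(L,1)$ law. The ratio $\|S\|_F^2/\|\Pi\|_F^2$ is a convex combination of such variables. By Chernoff's bound and Jensen's inequality, each one-sided deviation by $\delta L$ has probability at most $e^{-\delta^2L/3}\le K^{-3}$. Hence, except with probability $(K+1)K^{-3}$,
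$$\frac{\|\Pi^Hh_k\|^2}{\|\Pi\|_F^2}\le(1+3\delta)\frac{\|S^Hh_k\|^2}{\|S\|_F^2}\quad\text{for all }k.\tag{2}$$

**(P2) Bernstein's inequality.** A complex polynomial $f$ of degree at most $D$ satisfies $|f'(1)|\le D\max_{|\zeta|=1}|f(\zeta)|$. Testing against unit vectors extends this to matrix polynomials in the operator norm.

**(P3) Gaussian norms.** A standard Gaussian $m\times m'$ matrix with $m\le m'$ has squared norm at most $9m'$, except with probability $e^{-\Omega(m')}$.

**(P4) Gaussian observations.** Let $u\sim\mathcal{CN}(\hat u,\Sigma)$ in $\mathbb C^m$, with $\Sigma\preceq I$. After a linear observation with independent Gaussian noise or no noise, $u$ is Gaussian with covariance $\Sigma'\preceq\Sigma$. The squared norm of its mean grows in expectation by $\operatorname{tr}(\Sigma-\Sigma')$.

For one scalar observation, this growth is at most $1$. For the observation $su+z$, with $s$ known and $z$ standard Gaussian, it is at most $m|s|^2$. Moreover,
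$$\mathrm{KL}\big(\mathrm{Law}(su+z)\,\big\|\,\mathcal{CN}(0,I)\big)\le|s|^2\|\hat u\|^2+\tfrac12m|s|^4.\tag{3}$$
This follows from the Gaussian divergence formula and $t-\log(1+t)\le t^2/2$ for $t\ge0$.

## Appendix B: Lemmas

**Proof of Proposition 1.** For $p=2^L$, the Hurwitz–Radon construction [9] gives real $p\times p$ matrices $O_1,\dots,O_L$ with $O_l^TO_j+O_j^TO_l=2\cdot\mathbf 1_{\{l=j\}}I$. Let $V_l$ be the columns of $V$, and put $\Omega_k=\sum_l(h_k^HV_l)O_l$. Then
$$\operatorname{Re}(\Omega_k^H\Omega_k)=(h_k^HQh_k)I.$$
With $\rho^2=PG(Q)$, client $k$ sends $\rho\,\Omega_kx_k/(h_k^HQh_k)$ over $p$ slots. Its energy is at most $P\|x_k\|^2$. From the received $M\times p$ matrix $Y$, the BS computes
$$\rho^{-1}\operatorname{Re}\sum_lO_l^T(V_l^HY)^T.$$
The signal part is $\sum_kx_k$. The noise covariance is
$$\frac{\sigma^2}{2\rho^2}\sum_{l,j}\operatorname{Re}(V_l^HV_j)\,O_l^TO_j=\frac{\sigma^2}{2\rho^2}I.$$

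To broadcast $x$, the BS sends $\sqrt P\sum_lV_l(O_lx)^T$, which has energy $P\|x\|^2$. Client $k$ receives $\sqrt P\,\Omega_kx$ plus noise. It multiplies by $\Omega_k^H$, takes the real part and rescales. The resulting MSE is $\sigma^2/(2P\,h_k^HQh_k)$.

For the second claim, write the encoder of client $k$ as $\sum_ix_{ki}t_{ki}$, with $t_{ki}\in\mathbb C^p$ and $\sum_i\|t_{ki}\|^2\le pP$. Write the $i$-th receiver output as $\operatorname{Re}\operatorname{tr}(U_i^HY)$. Exactness implies $1\le\|t_{ki}\|\,\|U_i^Hh_k\|$. Put $X=\sum_iU_iU_i^H$. Summing over $i$ and applying Cauchy–Schwarz gives $h_k^HXh_k\ge p/P$. The MSE per coordinate is $\sigma^2\operatorname{tr}X/(2p)$, so the claim holds with $Q=X/\operatorname{tr}X$. ∎

**Lemma 1 (Service).** A run that succeeds within $K$ calls outputs a covariance with gain at least $\gamma/(1+4\delta)$. If a call satisfies (2) and does not end the run, then the updated $R$ and $\Phi$ satisfy
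$$\operatorname{tr}(R\,\Pi\Pi^H)\le(1+3\delta)\,\gamma\Phi\,\|\Pi\|_F^2.\tag{4}$$

*Proof.* The function $\psi(s)=-\log\sum_ky_ke^{-sv_k}$ is nondecreasing and concave, and (1) says that $\psi'(s)\le\gamma$. If the chosen $s$ exceeds $s_0$, then $\psi'>\gamma$ on $[0,s/(1+\delta)]$. Every call therefore lowers $\log\Phi$ by at least $\gamma(s-s_0)/(1+\delta)$.

At success, let $u=-\log\Phi\ge\delta^{-1}\log K$. Initially $\Phi=K$, so summing over the calls gives
$$\gamma\operatorname{tr}X\le(1+\delta)(u+\log K)+1\le(1+4\delta)u.$$
Also $h_k^HXh_k=-\log y_k\ge u$ for every $k$. This proves the first claim.

If no grid point satisfies (1), then $\log\Phi$ drops by at least $2\delta^{-1}\log K$ and the run succeeds. A call that does not end the run therefore satisfies (1), which after the update reads $\operatorname{tr}(R\hat Q)\le\gamma\Phi$. Multiplying (2) by the updated $y_k$ and summing gives (4). ∎

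**Lemma 2 (Decreasing products).** If $R_1\succeq\dots\succeq R_q\succeq0$, then $\|R_q\cdots R_1\|\ge\|R_q\|^q$.

*Proof.* Assume $\rho=\|R_q\|>0$. Let $x_q$ be a unit top eigenvector of $R_q$, and put $x_{j-1}=R_jx_j$. Suppose that $x_j\neq0$ and $x_j^HR_jx_j\ge\rho\|x_j\|^2$, as is true for $j=q$. Then $\|x_{j-1}\|\ge\rho\|x_j\|$.

The moments $m_i=x_j^HR_j^ix_j$ are log-convex in $i$, so $m_3/m_2\ge m_1/m_0\ge\rho$. For $j\ge2$ this gives
$$x_{j-1}^HR_{j-1}x_{j-1}\ge x_{j-1}^HR_jx_{j-1}\ge\rho\|x_{j-1}\|^2.$$
By downward induction, $\|R_1\cdots R_qx_q\|\ge\rho^q$. Taking the adjoint finishes the proof. ∎

**Lemma 3 (Products on a circle).** Let $0\preceq E_j\preceq I_M$ for $1\le j\le n$, and let $r>1$. Define $F_0=I$ and $F_j(\zeta)=(I+(\zeta-1)E_j)F_{j-1}(\zeta)$. Let $\Pi_j$ be the horizontal concatenation of the values of $F_j$ at $n+1$ equally spaced points of $|\zeta|=r$. Suppose that
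$$\operatorname{tr}(E_j\Pi_{j-1}\Pi_{j-1}^H)\le\eta\|\Pi_{j-1}\|_F^2\quad\text{for all }j.$$
Then
$$\Big\|\sum_jE_j\Big\|\le D+2,\qquad D=\frac{(r^2-1)\eta n+\log M+6\log n}{2\log r}.$$

*Proof.* We may assume $D<n$. For $t\in[0,1]$, convexity gives $|1-t+t\zeta|^2\le1+(|\zeta|^2-1)t$. Applying this to the eigenvalues of $E_j$ yields
$$\|\Pi_j\|_F^2\le\big(1+(r^2-1)\eta\big)\|\Pi_{j-1}\|_F^2.$$
The same scalar inequality shows that $\|F_n(\zeta)\|\le1$ on $|\zeta|=1$.

Write $F_n(\zeta)=\sum_{i=0}^nA_i\zeta^i$. By the discrete Parseval identity,
$$\sum_ir^{2i}\|A_i\|_F^2=\frac{\|\Pi_n\|_F^2}{n+1}\le Me^{(r^2-1)\eta n}.$$
Hence $\|A_i\|\le n^{-3}$ for $i>D$.

The terms of degree at most $D$ therefore form a polynomial of norm at most $1+n^{-2}$ on the unit circle. By (P2), its derivative at $1$ has norm at most $D+1$. The remaining terms contribute at most $n^2\cdot n^{-3}\le1$ to the derivative. Finally, $F_n'(1)=\sum_jE_j$. ∎

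## Appendix C: Proof of Theorem 1

We may assume $C\le K$, since the claimed number of rounds is already $O(1)$ at $C=K$. We choose the parameters in two cases.

**Case 1: $C\le\log K$.** Take $\delta=\min(\varepsilon/20,1/100)$ and $W=\sqrt{\log K}$. Let $n_0$ be the least positive integer with
$$\delta^2n_0>2W(\log M+6\log n_0+1).\tag{5}$$
Then $n_0=O(W(\log M+\log W))$.

**Case 2: $C>\log K$.** Take $\delta=1/100$, $W=C/2$ and $n_0=1$.

**1) Resources.** In both cases $\log W=\Theta(\ell)$ and $p_0=O(1+\log K/\ell)$. Each call and each multiplication by $R$ takes $O(1)$ rounds, so $T=O(n_0+p_0q)$. This is the claimed bound, because in Case 1
$$n_0=O\big(\sqrt{\log K}\,(\ell+\log M)\big)=O\Big(\frac{\log K}{\ell^2}(\ell+\log M)\Big).$$
Each run maintains at most $((n_0+p_0)(n_0+1)+q)L=O(\log^4K)$ vectors. There are $O(\log K)$ runs, so $B=O(\log^5K)$.

**2) Sketches.** An unused sketch is echoed, but it influences no weight and no decision. At each call, the Gaussian matrix is therefore independent of $\Pi$. There are polylogarithmically many calls. By (P1), with probability at least $1-1/K$, inequality (2) holds at every call with $\Pi\ne0$ and at the final compression. We work on this event. Inequality (4) is trivial when $\Pi=0$.

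**3) Coarse epochs.** We claim that $\lambda\ge\|R\|$ throughout each run. This holds initially, and $R$ only decreases, so it suffices to check the update of $\lambda$.

In a completed epoch, let $R_j$ be the value of $R$ after the $j$-th call, and let $\Pi_j=R_j\cdots R_1$ with $\Pi_0=I$. Throughout the epoch, $R_j^2\preceq\lambda R_j$ and $\gamma\Phi<\lambda/W$. Thus (4) gives
$$\|\Pi_j\|_F^2\le\lambda\operatorname{tr}(R_j\Pi_{j-1}\Pi_{j-1}^H)\le\frac{2\lambda^2}{W}\|\Pi_{j-1}\|_F^2.$$
Lemma 2 and $M^{1/q}\le W^{1/4}$ now imply
$$\|R_q\|^2\le M^{1/q}\,\frac{2\lambda^2}{W}\le\lambda^2W^{-1/2},$$
which proves the claim.

Until the run succeeds,
$$\|R\|\ge\max_ky_k\|h_k\|^2\ge\Phi/K>K^{-1-1/\delta}.$$
Consequently, no run completes $p_0$ epochs.

**4) Fine steps.** We have $K^{-a}\le G^*\le K^a$, and at all times
$$\operatorname{tr}(RQ^*)\ge G^*\Phi.\tag{6}$$

In Case 1, the target grid contains a $\gamma$ with
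$$1+6\delta\le G^*/\gamma\le(1+6\delta)(1+\delta).$$
Suppose that its run completes $n_0$ fine steps. Each of them has $E_j\preceq I$, since $\|R\|\le\lambda\le W\gamma\Phi$. By (4) for the preceding call in (E1), Lemma 3 applies with $r^2=1+\delta$ and $\eta=(1+3\delta)/W$. Using (6) and $\delta/\log(1+\delta)\le1+\delta$, we obtain
$$\frac{(1+6\delta)n_0}{W}\le\Big\|\sum_jE_j\Big\|\le\frac{(1+5\delta)n_0}{W}+\frac2\delta(\log M+6\log n_0)+2.$$
This contradicts (5), so the run succeeds. By Lemma 1 and (2) for the final compression, the loss is at most
$$(1+6\delta)(1+\delta)(1+4\delta)(1+3\delta)\le1+20\delta\le C.$$

In Case 2, the grid contains a $\gamma$ with $W<G^*/\gamma\le(1+\delta)W$. By (6), $\lambda\ge G^*\Phi>W\gamma\Phi$ at all times. This run takes no fine step and therefore succeeds. The loss is at most $W(1+\delta)(1+4\delta)(1+3\delta)<C$. ∎

## Appendix D: Proof of Theorem 2

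The auxiliary notation in this appendix is independent of Section IV. Set
$$m=\lfloor\sqrt N\rfloor,\qquad\theta=\Lambda^6,\qquad\mu=\Lambda^{-19},\qquad t=\lceil3\log K\rceil.$$
Choose an integer $b$ with $\Gamma=2^b\in[\Lambda^{26},2\Lambda^{26})$, and put
$$d=\Big\lfloor\frac{\log K}{2\log\Gamma}\Big\rfloor,\qquad\tau=\Big\lfloor\frac{\log m}{200\log\Lambda}\Big\rfloor,\qquad n=dbt.$$
For large $K$, we have $d,\tau\ge1$, $n\le3\log^2K$ and $d\tau=\Omega(\log K\log N/\log^2\Lambda)$. It suffices to treat $T=d\tau$, which is at most $\log^2K$.

### 1) The channel

An *address* is a sequence $I=(I_1,\dots,I_d)$ of $b$-bit strings. There are $m$ clients at each address. Draw a hidden address $J$ uniformly at random.

The antennas consist of $n$ *blocks* of size $m$, together with $\Gamma$ extra antennas. For each stage $i\le d$ and bit position $j\le b$, there are $t$ independent blocks of type $(i,j)$.

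Such a block partitions the addresses into *groups* according to $(I_{<i},I_{i,j})$. Each group receives an independent standard Gaussian $m\times m$ matrix. The group $(J_{<i},1-J_{i,j})$ is *marked*, and to its matrix we add
$$\sqrt{\theta/m}\;uv^H.$$
Here $u,v\in\mathbb C^m$ are standard Gaussian and are drawn independently for each block.

For the $l$-th client at address $I$, the row $h_k^H$ is defined as follows. On each block it is row $l$ of the matrix of the group containing $I$. On the extra antennas it is $\sqrt\theta\,e_{I_d}^T$.

This uses $m\Gamma^d\le K$ clients and $nm+\Gamma\le M$ antennas. Duplicating clients and appending zero coordinates gives the required dimensions.

The following three properties hold with probability $1-o(1)$.

*Norms.* Since $m\ge\Lambda^{200}$, Gaussian concentration and a union bound show that the unspiked part of every channel has squared norm $(1+o(1))nm$. Likewise, every $v$ satisfies $m/2\le\|v\|^2\le2m$, and every entry of every $u$ has squared modulus at most $2\log K$. The spikes and extra antennas thus add a vector of squared norm at most $4n\theta\log K+\theta=o(nm)$. A deterministic common scaling puts all $\|h_k\|^2$ in $[1,2]$. This scaling does not affect the loss, and we omit it below.

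*The optimum is large.* Split the power equally among the $n$ directions $v/\|v\|$ and the extra antenna $J_d$. Clients at address $J$ receive at least $\theta/(n+1)$.

Any other client lies in the marked group of $t$ blocks: take the first stage at which its address differs from $J$, and a bit at which it differs. Given the vectors $v$, its gains along these $t$ directions are independent exponential variables with means at least $\theta/2$. All are below $\theta/4$ with probability at most $2^{-t}\le K^{-2}$. A union bound gives
$$G^*\ge\theta/(8n).\tag{7}$$

*The hidden address must be located.* The $m$ clients at $J$ belong to no marked group. On the blocks, their rows form a standard Gaussian $m\times nm$ matrix, whose squared norm is at most $9nm$ by (P3). Averaging over these clients gives, for every covariance $Q$,
$$G(Q)\le2\theta\,Q_{J_dJ_d}+18n,\tag{8}$$
where the diagonal entry refers to the extra antenna $J_d$.

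We will show that the output of any protocol satisfies
$$\mathbb P\big(Q_{J_dJ_d}>1/\theta\big)=o(1).\tag{9}$$
Then (7)–(9) give a loss of at least $\theta/(160n^2)>C$ with probability $1-o(1)$. Averaging over the channel yields a fixed channel as in the theorem.

### 2) A stronger oracle

By conditioning on its seed, we may assume the protocol is deterministic. For one block, stack its group matrices as
$$A=Z+\sqrt{\theta/m}\;\tilde uv^H,$$
where $\tilde u$ equals $u$ on the marked group and zero elsewhere.

All observations from a downlink pilot are determined by one product $Aw$ per block. Those from an uplink pilot are determined by one product $A^Hx$ per block. Give these products to a central algorithm, which can then simulate all terminals.

We orthonormalize the queries on each side of each block and skip redundant ones. This operation depends only on the queries. All queries in a batch are therefore still fixed before any of them is answered.

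Now replace the exact answers by
$$z+\sqrt{\theta/m}\,(v^Hw)\,\tilde u\qquad\text{and}\qquad z'+\sqrt{\theta/m}\,(\tilde u^Hx)\,v,\tag{10}$$
with fresh standard Gaussian vectors $z,z'$.

This oracle can simulate the exact one. Let $P_L$ and $P_R$ project orthogonally to the earlier left and right queries. Given $J$, the spikes and the exact history, Gaussian conditioning shows that $P_LZP_R$ has the law of a fresh Gaussian matrix with the same projections. For a new query $w=P_Rw$, the component $(I-P_L)Aw$ is determined by earlier answers. The component $P_LAw$ has the law of $P_L$ applied to the first answer in (10). Left queries are symmetric.

It thus suffices to prove (9) for oracle (10) with unit queries. There are at most $2nBT\le\Lambda^6$ answers in total.

### 3) The record and two alarms

For the analysis, form a *record* that begins with $J$. For each query it lists first the *overlap* $\alpha$, equal to $v^Hw$ or $\tilde u^Hx$, and then the answer. The algorithm sees only the answers.

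Given the preceding record, each new item is, up to conjugation, a linear observation of a single vector $u$ or $v$ with known coefficients. Conditionally on the record, all these vectors therefore remain independent Gaussians with covariance at most $I$. The conditional laws for a block depend only on its marked group and on its own queries and items.

For one block, denote the conditional means by $\hat u$ and $\hat v$, and put
$$\Psi_u=1+\|\hat u\|^2,\qquad\Psi_v=1+\|\hat v\|^2.$$
The *mass* of an uplink query is its squared norm on the marked group.

Condition on the record at the start of a batch. A downlink query has $\mathbb E|\alpha|^2\le\Psi_v$. An uplink query of mass at most $\nu$ has $\mathbb E|\alpha|^2\le\nu\Psi_u$. By (P4), the values at the end of the batch satisfy
$$\begin{aligned}
\text{downlink:}\quad&\mathbb E\Psi_v'\le\Psi_v+B,&&\mathbb E\Psi_u'\le\Psi_u+B\theta\,\Psi_v,\\
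\text{uplink:}\quad&\mathbb E\Psi_u'\le\Psi_u+B,&&\mathbb E\Psi_v'\le\Psi_v+B\theta\nu\,\Psi_u,
\end{aligned}\tag{11}$$
where $\nu$ bounds all masses in the batch. The same bounds hold at intermediate points of the batch.

Call a block of stage $i$ *dormant* in rounds up to $(i-1)\tau$, and *young* in rounds up to $i\tau$. Define two alarms.

- **Alarm 1** occurs at the start of an uplink batch if some query to a dormant block has mass above $\mu$.
- **Alarm 2** occurs just before an answer from a young block if $|\alpha|^2$, $\Psi_u$ or $\Psi_v$ for that block exceeds $m^{1/3}$.

### 4) Alarm 2 is unlikely to occur first

Fix a block. Write $\bar{\mathbb E}$ for expectation multiplied inside by the indicator that Alarm 1 has not yet occurred. This indicator is nonincreasing and is known at the start of each batch. Hence (11) also holds under $\bar{\mathbb E}$, with $\nu=\mu$ while the block is dormant.

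After $r$ dormant rounds, we claim that
$$\bar{\mathbb E}\Psi_v\le1+2Br\le3BT,\qquad\bar{\mathbb E}\Psi_u\le1+4B^2\theta Tr\le5B^2\theta T^2.$$
This follows by induction. One round adds at most $3B^2\theta T+B$ to the bound on $\bar{\mathbb E}\Psi_u$. It adds at most $B+5B^3\theta^2T^2\mu\le2B$ to the bound on $\bar{\mathbb E}\Psi_v$, because $B^2\theta^2T^2\le\Lambda^{18}$. Thus $\bar{\mathbb E}(\Psi_u+\Psi_v)\le\Lambda^{13}$ when dormancy ends.

The block remains young for $2\tau$ more batches. By (11) with $\nu=1$, each multiplies this bound by at most $1+2B\theta\le\Lambda^8$. While the block is young, we therefore have
$$\bar{\mathbb E}(\Psi_u+\Psi_v)\le\Lambda^{13+16\tau}\le m^{1/6},$$
and the same bound holds for $\bar{\mathbb E}|\alpha|^2$. Markov's inequality and a union bound over the answers give
$$\mathbb P(\text{Alarm 2 occurs first})\le3\Lambda^6m^{-1/6}=o(1).\tag{12}$$

### 5) Comparison with an uninformative record

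Define a second law $\tilde{\mathbb P}$ on records. It uses the same law of $J$ and the same sequential Gaussian conditional laws, with one exception: every answer from a young block is a fresh standard Gaussian vector.

Before an alarm, (3) bounds the conditional divergence at each replaced answer by
$$\frac\theta m\,m^{2/3}+\frac{\theta^2}{2m}\,m^{2/3}\le2\theta^2m^{-1/3}.$$
All other items contribute zero. By the chain rule, the records stopped at the first alarm have divergence at most $2\Lambda^{18}m^{-1/3}=o(1)$. By Pinsker's inequality, their total variation distance is $o(1)$.

Under $\tilde{\mathbb P}$, the string $J_i$ is independent of the pair consisting of $J_{<i}$ and all answers through round $i\tau$. Indeed, blocks of stage at least $i$ return pure noise during these rounds. Blocks of earlier stages depend on $J$ only through $J_{<i}$, and queries depend only on previous answers.

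Consider an uplink query to a dormant block of stage $i+1$. It is made by round $i\tau$, and the marked group has prefix $(J_{<i},J_i)$. The $\Gamma$ possible values of $J_i$ specify disjoint sets of rows. The expected mass of the query is therefore at most $1/\Gamma$, and
$$\tilde{\mathbb P}(\text{Alarm 1 ever occurs})\le\frac{\Lambda^6}{\Gamma\mu}\le\frac1\Lambda.$$
Similarly, the output after $T=d\tau$ rounds is independent of $J_d$. Since $\operatorname{tr}Q=1$,
$$\tilde{\mathbb P}\big(Q_{J_dJ_d}>1/\theta\big)\le\theta/\Gamma=o(1).$$

Consider the event that either Alarm 1 occurs first, or no alarm occurs and $Q_{J_dJ_d}>1/\theta$. It is determined by the stopped record and has probability $o(1)$ under $\tilde{\mathbb P}$. It therefore has probability $o(1)$ under $\mathbb P$. Together with (12), this proves (9) and the theorem. ∎
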